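# Global Convergence of the Power Iteration on Products of $l^p$ Spheres

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the power iteration for maximizing a generalized polynomial with non-negative coefficients, of degree at most $d$ ($d\ge2$), on a product of $l^p$-spheres. Every variable is supposed to occur, but no homogeneity is assumed. If the non-zero exponents are at least 1, the iteration converges to the maximizer from every positive starting point when $p>d$, and also when $p=d>2$ if the polynomial is irreducible. For every $p<d$ it can fail to converge. Contraction arguments require $p>2d-1$. Our error bounds from the uniform starting point depend neither on the number of spheres nor on the coefficients. If exponents as small as $a<1$ are allowed, concavity no longer guarantees convergence, and the critical value of $p$ lies between $d+1-a$ and $d+1-a+1/d$.

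*Keywords:* power method, generalized polynomials, subhomogeneous functions, relative entropy, labelling

## 1. Introduction

Baratchart, Berthod and Pottier [2] proved that maximizing a non-negative generalized polynomial on a product of $l^p$-spheres is a concave problem in disguise, provided $p$ is not less than the degree. To compute the maximum they used a power iteration, whose success they could only observe. The question addressed here is whether the two phenomena have the same range: *does the power iteration find the maximum whenever the problem is concave?*

The answer depends on the smallest non-zero exponent, a quantity which plays no role in concavity. Let the degree be at most $d$, where $d\ge2$, and let every variable occur.

When the non-zero exponents are at least 1, as in the labelling problem, the answer is essentially yes. The iteration converges from every positive point if $p>d$, or if $p=d>2$ and the polynomial is irreducible. This is proved in Section 5, with explicit rates and for a larger class of functions, from two inequalities established in Section 4.

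When an exponent $a<1$ is allowed, the answer is no. We show in Section 6 that $(p-1)(p-d)>(1-a)p$ is sufficient for convergence. We show in Section 7 that, if $2<p<d+1-a$, an open set of orbits may drive the polynomial to zero. The critical value of $p$ is thus exactly $d$ for $a=1$, and is located within $1/d$ for $a<1$. Sections 2 and 3 contain the background and the notation.

## 2. Some motivations: the power iteration in the labelling problem

In a Markov random field, each site carries a vector indexed by at most $M$ labels. The clique potentials define a multilinear polynomial $f$ in these vectors, whose degree is the size of the largest clique. Its coefficients can be made positive by adding constants to the potentials. Deterministic Pseudo-Annealing begins by maximizing $f$ with each vector on an $l^p$-sphere, and then lowers $p$ to 1. The iteration used in [2, §7] replaces all the vectors simultaneously by the normalized $(p-1)$-th roots of the partial gradients. Examples given there show that the values of $f$ need not increase.

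Such iterations go back to Boyd [4], and are usually analysed by nonlinear Perron–Frobenius theory [12]. For a polynomial of degree $d$, the map $(\nabla f)^{1/(p-1)}$ is order-preserving and subhomogeneous of degree $\mu=(d-1)/(p-1)$. On a single sphere, $\mu<1$ yields a contraction in Hilbert's metric. Several spheres can be handled when $f$ is homogeneous in each block of variables separately; see Friedland, Gaubert and Han [8] and Gautier, Tudisco and Hein [10].

The polynomial of a random field is generally not of this kind. A site belongs to several cliques, so rescaling one of its neighbours changes the *direction* of its partial gradient. The available results are then those of Gautier, Nguyen and Hein [9] and of Sittoni and Tudisco [15], in which normalization doubles the Lipschitz constant. They require $\mu<1/2$, that is, $p>2d-1$. (The condition $\mu<1$ is stated in [15] for entrywise positive Jacobians, which never occur for a multilinear $f$.) The factor 2 cannot be removed for general order-preserving maps, see Remark 5.3. We remove it for gradients.

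Our Lyapunov function is a relative entropy to the optimum. This idea is classical for multiplicative updates [1, 6]; see [5] for a recent treatment. In the variables $x_i^p$, however, the power iteration is the Baum–Eagon step [3] over-relaxed by the factor $p/(p-1)$, and the monotonicity of that step is lost. Lemma 4.2 below takes its place. Averaging $p$-th powers, as that lemma does, is also the natural way to compare the two spectral quantities of symmetric non-negative tensors studied by Nikiforov [13]. For the complexity of the maximization by other methods, see [7].

## 3. Preliminaries and notations

Let $\mathcal P_n$ be the set of vectors with positive coordinates. The indices are partitioned into blocks $J$ of size at most $M$, and $J(i)$ is the block containing $i$. Operations on vectors are componentwise. Throughout, $d\ge2$ and $p>1$ are real, $q=p-1$, and
$$\mathcal K_p=\Big\{x\in\mathbb R^n_+:\ \sum_{i\in J}x_i^p=1\text{ for every }J\Big\}.$$

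If $f$ has positive partial derivatives on $\mathcal P_n$, the *power map* $T$ sends $x$ to the point $z\in\mathcal K_p$ such that
$$\partial_if(x)=\lambda_{J(i)}\,z_i^{\,q}\tag{3.1}$$
for some positive numbers $\lambda_J$. Then $\sum_J\lambda_J=\langle z,\nabla f(x)\rangle$. The fixed points of $T$ are the positive critical points of $f$ on $\mathcal K_p$. We write $x^{(k)}=T^kx^{(0)}$, where $x^{(0)}\in\mathcal K_p\cap\mathcal P_n$ is a *positive start*. The *uniform start* has coordinates $|J(i)|^{-1/p}$.

A *generalized polynomial* is a finite sum $P=\sum c_\alpha x^\alpha$ with $c_\alpha>0$ and $\alpha\in\mathbb R^n_+$. **We always assume that every variable occurs in it.** It is *irreducible* if the graph joining the variables that share a monomial is connected. We use the following part of [2, Theorem 6.2]: if $p>\deg P$, or if $p=\deg P$ and $P$ is irreducible, then $P$ has a unique maximizer on $\mathcal K_p$, and this point is positive.

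For $f$ of class $C^2$, put
$$\nu_i=x_i\partial_if,\qquad h_{ij}=x_ix_j\partial_{ij}f,\qquad N=\operatorname{diag}(\nu_i),\qquad A=N+(h_{ij}).$$
Thus $\nu$ and $A$ are the gradient and the Hessian of $F(u)=f(e^u)$. Let $\mathcal F_d$ be the class of $C^2$ functions on $\mathcal P_n$ with positive partial derivatives such that

1. $h_{ij}\ge0$ for all $i,j$;
2. $\sum_jh_{ij}\le(d-1)\nu_i$ for all $i$;
3. $F$ is convex.

Conditions 1 and 2 are the hypotheses of the concavity theorem [2, Theorem 4.2]. They say that $\nabla f$ is order-preserving and subhomogeneous of degree $d-1$. By diagonal dominance they imply $A\preceq dN$, and for $d=2$ they also imply condition 3.

The class $\mathcal F_d$ contains the generalized polynomials of degree at most $d$ whose non-zero exponents are at least 1. It also contains sums of products of real powers $s\ge1$ of such polynomials, provided the total degree is at most $d$ and every variable occurs.

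For $f\in\mathcal F_d$ and $x\in(0,1]^n$, conditions 1 and 2 give
$$(\min_jx_j)^{d-1}\,\partial_if(\mathbf 1)\le\partial_if(x)\le\partial_if(\mathbf 1).\tag{3.2}$$
Hence $f$ extends to a Lipschitz function on $[0,1]^n$. We denote by $f^*$ its maximum on $\mathcal K_p$.

We shall often use the log-sum inequality $\sum s_j\log(s_j/t_j)\ge(\sum s_j)\log(\sum s_j/\sum t_j)$, with $0\log0=0$.

## 4. A dissipation property

We first prove two inequalities which do not involve the constraints. Both rest on the symmetry of the second derivative. Let $E(x)=d\,f(x)-\langle x,\nabla f(x)\rangle$ be the defect in Euler's identity.

**Lemma 4.1.** *For $f\in\mathcal F_d$ and $w,x\in\mathcal P_n$,*
$$\sum_i\nu_i(w)\Big[\log\frac{\partial_if(x)}{\partial_if(w)}-(d-1)\log\frac{x_i}{w_i}\Big]\ \ge\ E(w)-E(x).$$

**Proof.** Adding $\epsilon\sum x_i^d$ to $f$ and letting $\epsilon\to0$ afterwards, we may assume that $A$ is positive definite. Then $\nabla F$ is a $C^1$ diffeomorphism from $\mathbb R^n$ onto an open convex set [14, Theorem 26.5]. Put $\nu^0=\nu(w)$ and, regarding $\nu$ as a function of $u$,
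$$\Psi(u)=\sum_i\nu_i^0\,(\log\nu_i-d\,u_i)+d\,F(u)-\sum_i\nu_i .$$
We must show that $\Psi(\log x)\ge\Psi(\log w)$. Differentiation gives
$$\nabla\Psi=(dN-A)\psi,\qquad\text{where }\psi=N^{-1}(\nu-\nu^0).$$
Join $\log w$ to $\log x$ by the path $u(t)$ along which $\nu=\nu^0+t(\nu(x)-\nu^0)$. On this path $tA\dot u=N\psi$, so
$$t\,\frac{d}{dt}\Psi(u(t))=\psi^T\big(d\,NA^{-1}N-N\big)\psi .$$
This is non-negative because $A\preceq dN$. □

**Lemma 4.2.** *Let $f$ be a $C^2$ function on $\mathcal P_n$ satisfying conditions 1 and 2. For $x,z\in\mathcal P_n$, define $\bar x$ by $d\,\bar x^d=(d-1)x^d+z^d$. Then*
$$H(x,z):=f(x)+\frac1d\langle z-x,\nabla f(x)\rangle\ \le\ f(\bar x).$$
*If $d>2$ and the partial derivatives are positive, equality holds only for $z=x$.*

**Proof.** Define $x(t)^d=(1-t)\bar x^d+tx^d$ and $z(t)^d=(1-t)\bar x^d+tz^d$, and put $r=z(t)/x(t)$. At $t=0$, $H(x(t),z(t))$ equals $f(\bar x)$. We show that it is non-increasing.

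Since $(d-1)x(t)^d+z(t)^d=d\,\bar x^d$, we have
$$\dot z_i=-(d-1)r_i^{1-d}\dot x_i,\qquad \frac{\dot x_i}{x_i(t)}=\frac{1-r_i^d}{t\,d^2}.$$
With $\phi(r)=(r^d-1)(1-r^{1-d})\ge0$, it follows that
$$-t\,d^3\dot H=(d-1)\sum_i\nu_i\phi(r_i)+\sum_{i,j}h_{ij}(r_i-1)(r_j^d-1).$$
Write $(d-1)\nu_i=\eta_i+\sum_jh_{ij}$, where $\eta_i\ge0$ by condition 2. By the symmetry of $h_{ij}$, the right-hand side equals
$$\sum_i\eta_i\phi(r_i)+\frac12\sum_{i,j}h_{ij}\Gamma(r_i,r_j),$$
where
$$\Gamma(r,s)=(r^{1-d}+rs^d)+(s^{1-d}+sr^d)-2(r+s).$$
The arithmetic-geometric mean inequality, applied to each of the first two brackets, gives
$$\Gamma(r,s)\ge2\sqrt{rs}\,\Big[(s/r)^{\frac{d-1}2}+(r/s)^{\frac{d-1}2}-(s/r)^{\frac12}-(r/s)^{\frac12}\Big]\ge0,$$
because $d\ge2$. Hence $\dot H\le0$.

If $d>2$, then $\Gamma$ vanishes only at $(1,1)$, and $\phi$ vanishes only at 1. So $\dot H<0$ as soon as $z_i\ne x_i$ for an index with $\nu_i>0$. □

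Let now $x^*$ be a positive maximizer of $f$ on $\mathcal K_p$. It satisfies $\partial_if(x^*)=\lambda^*_{J(i)}(x_i^*)^q$ with $\lambda_J^*>0$. For positive $x\in\mathcal K_p$, put
$$D(x)=\sum_i\nu_i(x^*)\log\frac{x_i^*}{x_i}=\frac1p\sum_J\lambda_J^*\sum_{i\in J}(x_i^*)^p\log\frac{(x_i^*)^p}{x_i^p}.\tag{4.1}$$
This is a positive combination of relative entropies. It vanishes only at $x^*$, and its sublevel sets are compact in $\mathcal K_p\cap\mathcal P_n$. Convexity of $F$ gives
$$f^*-f(x)\le D(x).\tag{4.2}$$

**Theorem 4.3.** *Let $f\in\mathcal F_d$ and $p\ge d$, and let $x^*$ be a positive maximizer. For positive $x\in\mathcal K_p$, put $z=Tx$ and define $\hat x\in\mathcal K_p$ by $d\,\hat x^p=(d-1)x^p+z^p$. Then*
$$(p-1)D(z)\le(d-1)D(x)-d\,\big[f^*-H(x,z)\big],\qquad H(x,z)\le f(\hat x)\le f^*.\tag{4.3}$$

**Proof.** Apply Lemma 4.1 with $w=x^*$ and substitute (3.1). As $\sum_{i\in J}\nu_i(x^*)=\lambda_J^*$, we get
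$$qD(z)\le(d-1)D(x)+\sum_J\lambda_J^*\log\frac{\lambda_J}{\lambda_J^*}+E(x)-E(x^*).$$
The sum over $J$ is at most $\sum\lambda_J-\sum\lambda_J^*$. Moreover,
$$\sum_J\lambda_J+E(x)=d\,H(x,z),\qquad \sum_J\lambda_J^*+E(x^*)=d\,f^*.$$
This proves the first inequality.

Since $p\ge d$, the power mean inequality gives $\bar x\le\hat x$. The function $f$ is increasing, so the second assertion follows from Lemma 4.2. □

## 5. Convergence of the power iteration when $p$ is not less than the degree

We write $\hat x^{(k)}$ for the point $\hat x$ associated with $x=x^{(k)}$.

**Theorem 5.1.** *Let $f\in\mathcal F_d$, and let the partition into blocks be arbitrary.*

(a) *If $p>d$, then $f$ has a unique maximizer $x^*$ on $\mathcal K_p$, which is positive. From every positive start $x^{(k)}\to x^*$, and*
$$f^*-f(x^{(k)})\le D(x^{(k)})\le\Big(\frac{d-1}{p-1}\Big)^kD(x^{(0)}).$$
*For the uniform start, $D(x^{(0)})\le\frac dp\,(f^*-f(0))\log M$.*

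(b) *If $p\ge d$, the orbit of the uniform start satisfies*
$$\sum_{k\ge0}\big(f^*-f(\hat x^{(k)})\big)\le\frac{d-1}p\,(f^*-f(0))\log M.$$

(c) *If $p=d>2$ and $f$ has a positive maximizer, then the iteration converges to a maximizer from every positive start.*

**Proof.** (a) Suppose that $x\in\mathcal K_p$ has zero coordinates, and raise them together from 0 to a small $\epsilon$. By (3.2), $f$ increases by at least $c\,\epsilon^d$ for some $c>0$. Renormalizing the blocks changes $f$ by $O(\epsilon^p)$ only. Since $p>d$, the point $x$ is not a maximizer.

Every maximizer $x^*$ is therefore positive. The displayed bounds follow from (4.2) and (4.3). They imply $x^{(k)}\to x^*$, whence uniqueness.

For the uniform start, each relative entropy in (4.1) is at most $\log M$. Subhomogeneity of the gradient gives
$$f^*-f(0)=\int_0^1\langle x^*,\nabla f(tx^*)\rangle\,dt\ge\frac1d\langle x^*,\nabla f(x^*)\rangle=\frac1d\sum_J\lambda_J^* ,$$
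and the bound on $D(x^{(0)})$ follows.

(b) For $p>d$, summing (4.3) along the orbit yields
$$d\sum_k\big(f^*-f(\hat x^{(k)})\big)\le(d-1)D(x^{(0)}),$$
and we conclude by (a). Both $f^*$ and each $\hat x^{(k)}$ depend continuously on $p$. We may thus let $p\downarrow d$ in every partial sum.

(c) By (4.3), $D(x^{(k)})$ is non-increasing and $H(x^{(k)},x^{(k+1)})\to f^*$. The orbit stays in a compact subset of $\mathcal P_n$. Any of its limit points $x$ satisfies $H(x,Tx)=f^*$, so equality holds in Lemma 4.2. Hence $Tx=x$ and $f(x)=f^*$.

Now take this $x$ as the maximizer defining $D$. The sequence $D(x^{(k)})$ is non-increasing and has a subsequence tending to 0. Therefore $x^{(k)}\to x$. □

**Corollary 5.2.** *Let $P$ be a generalized polynomial of degree at most $d$ whose non-zero exponents are at least 1. If $p>d$, or if $p=d>2$ and $P$ is irreducible, the power iteration converges to the unique maximizer from every positive start.*

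**Proof.** We have $P\in\mathcal F_d$. In the second case, the maximizer is unique and positive by [2, Theorem 6.2]. □

For the labelling problem, the first stage of Deterministic Pseudo-Annealing thus has relative error at most $\big(\frac{d-1}{p-1}\big)^k\log M$ after $k$ steps when $p>d$. When $p=d$, one of the first $k$ points $\hat x^{(j)}$ has relative error at most $(\log M)/k$. Neither bound involves the number of sites, the graph, or the potentials.

**Remark 5.3.** (i) The factor $(d-1)/(p-1)$ cannot be lowered in the inequality $D(Tx)\le\frac{d-1}{p-1}D(x)$. For $f=x_1^d+x_2^d$ on one sphere, $D(Tx)/D(x)$ tends to this value as $x_2\to0$.

(ii) The gradient structure is essential. For $1/2<\mu<1$, consider the order-preserving homogeneous map
$$(x_1,x_2;\,y_1,y_2)\mapsto(\epsilon x_1^\mu,\ y_1^\mu;\ \epsilon y_1^\mu,\ x_1^\mu),$$
followed by normalization of both blocks. After one step, $\log(x_1/x_2)=c+\xi$ and $\log(y_1/y_2)=c-\xi$, where $c=\log\epsilon$. From then on,
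$$\xi\mapsto\mu\,[g(c+\xi)-g(c-\xi)],\qquad g(s)=s-\tfrac1p\log(1+e^{ps}).$$
This odd map has slope $2\mu/(1+\epsilon^p)$ at 0, which exceeds 1 for small $\epsilon$, and it is asymptotic to $\mu\xi$ at infinity. It therefore has at least three fixed points.

## 6. A generalization to exponents less than 1

Let $P$ be a generalized polynomial of degree at most $d$ whose non-zero exponents are at least $a$, where $0\le a<1$. The case $a=0$ imposes no restriction. The gradient need not be order-preserving any more, and Lemma 4.2 does not apply to $P$. Instead of comparing the orbit with the maximizer alone, we shall compare it with all probability distributions on the monomials.

Assume $p>d$ and scale $P$ so that its maximum is 1. If some monomial has degree less than $d$, we introduce a variable $x_0$, forming a block by itself, and multiply each $x^\alpha$ by $x_0^{d-\sum\alpha_i}$. On the constraint set $x_0=1$, so the iteration is unchanged. All monomials now have degree $d$. The exponents of $x_0$ are not required to be at least $a$.

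For a probability $\tau$ on the variables and positive $x\in\mathcal K_p$, put
$$\Delta(\tau,x)=\frac1p\sum_i\tau_i\log\frac{\tau_i}{\tau(J(i))\,x_i^p}\ \ge0 .$$
For a probability $\rho$ on the monomials, put $\sigma=\sigma_\rho=\sum\rho_\alpha\alpha/d$ and
$$G(\rho)=\sum_\alpha\rho_\alpha\log\frac{\rho_\alpha}{c_\alpha}-\frac dp\sum_i\sigma_i\log\frac{\sigma_i}{\sigma(J(i))}.$$
By the log-sum inequality,
$$G(\rho)+d\,\Delta(\sigma,x)=\sum_\alpha\rho_\alpha\log\frac{\rho_\alpha}{c_\alpha x^\alpha}\ge-\log P(x)\ge0.\tag{6.1}$$
Since $\Delta(\sigma,x)$ can be made arbitrarily small by the choice of $x$, we have $G\ge0$. If $x^*$ is the maximizer and $\rho^*_\alpha=c_\alpha(x^*)^\alpha$, then (6.1) gives
$$G(\rho^*)=\Delta(\sigma_{\rho^*},x^*)=0.\tag{6.2}$$

Fix $x$, and put
$$z=Tx,\qquad L(x)=\log\Big(\frac1d\sum_J\lambda_J\Big),\qquad m(\alpha,i)=\frac{\alpha_i}d\,c_\alpha x^\alpha.$$
A *coupling* is a probability $\pi$ on the pairs $(\alpha,i)$ with $\alpha_i>0$. We denote its marginals by $\rho$ and $\tau$, and set
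$$\kappa=\sum_{\alpha,i}\pi(\alpha,i)\log\frac{\pi(\alpha,i)}{\rho_\alpha\alpha_i/d}\ \ge0 .$$
By (6.1),
$$\sum\pi\log(\pi/m)=G(\rho)+d\,\Delta(\sigma,x)+\kappa.\tag{6.3}$$

**Lemma 6.1.** *For every coupling,*
$$q\,\Delta(\tau,z)+\Delta(\tau,x)\le G(\rho)+d\,\Delta(\sigma,x)+\kappa+L(x).$$

**Proof.** By (3.1), $\sum_\alpha m(\alpha,i)=\lambda_{J(i)}z_i^qx_i/d$. The log-sum inequality in $\alpha$ bounds (6.3) from below by
$$\sum_i\tau_i\log\frac{d\,\tau_i}{\lambda_{J(i)}z_i^qx_i}=q\,\Delta(\tau,z)+\Delta(\tau,x)+\sum_J\tau(J)\log\frac{d\,\tau(J)}{\lambda_J}.$$
The last sum is at least $-L(x)$, again by the log-sum inequality. □

**Lemma 6.2.** *There is a coupling, depending on $x$, such that*
$$L(x)\le(1-a)\,\Delta(\tau,x)-G(\rho)-\Big(1-\frac dp\Big)\kappa .$$

**Proof.** Put $r=z/x$ and $\pi(\alpha,i)=e^{-L(x)}m(\alpha,i)\,r_i$, which has total mass 1. Let
$$X=\sum_i\tau_i\log r_i=\Delta(\tau,x)-\Delta(\tau,z)\le\Delta(\tau,x).$$
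By (6.3),
$$L(x)=X-G(\rho)-d\,\Delta(\sigma,x)-\kappa .$$
It is therefore enough to prove
$$aX\le d\,\Delta(\sigma,x)+\frac dp\,\kappa.\tag{6.4}$$

This is clear for $a=0$. For $a>0$, define $y\in\mathcal K_p$ by $y^p=(1-a/d)x^p+(a/d)z^p$. The monomial $\prod_{i\ne0}\xi_i^{\alpha_i/a}$ satisfies conditions 1 and 2 with $d/a$ in place of $d$. Apply Lemma 4.2 to it at the points $\mathbf 1$ and $r^{ap/d}$. Since $r_0=y_0/x_0=1$, we obtain
$$\sum_i\frac{\alpha_i}d\,r_i^{ap/d}\le\prod_i(y_i/x_i)^{p\alpha_i/d}.$$
Take logarithms, and bound the left-hand side from below by the log-sum inequality with the weights $\pi(\alpha,i)/\rho_\alpha$. Averaging with respect to $\rho$ gives
$$\frac{ap}d\,X-\kappa\le p\sum_i\sigma_i\log\frac{y_i}{x_i}=p\,[\Delta(\sigma,x)-\Delta(\sigma,y)]\le p\,\Delta(\sigma,x),$$
which is (6.4). □

Let $\theta=\theta(d,a)$ be the positive root of
$$\theta^2=(d-a)\theta+1-a.$$
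It satisfies $d-a<\theta<d-a+1/d$. The inequality $p>1+\theta$ is equivalent to $(p-1)(p-d)>(1-a)p$.

**Theorem 6.3.** *Let $P$ be a generalized polynomial of degree at most $d$ whose non-zero exponents are at least $a\in[0,1)$. If $p>1+\theta$, then for every partition into blocks and every positive start, the power iteration converges to the unique maximizer, and*
$$\max_{\mathcal K_p}P-P(x^{(k)})=O\big((\theta/(p-1))^k\big).$$

**Proof.** Put $L_k=\max(L(x^{(k)}),0)$ and
$$B_k=\max_\rho\Big[\Delta(\sigma_\rho,x^{(k)})-\frac{G(\rho)}{p-d}\Big].$$
By (6.2), $B_k\ge\Delta(\sigma_{\rho^*},x^{(k)})\ge0$.

First apply Lemma 6.1 to the coupling $\pi(\alpha,i)=\rho_\alpha\alpha_i/d$, for which $\tau=\sigma$ and $\kappa=0$. Subtract $qG(\rho)/(p-d)$ from both sides. Since $q=(d-1)+(p-d)$, maximizing over $\rho$ gives
$$qB_{k+1}\le(d-1)B_k+L_k.\tag{6.5}$$

Next take the coupling that Lemma 6.2 provides at the point $x^{(k+1)}$, and apply Lemma 6.1 to it at the point $x^{(k)}$. We get
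$$q\,\Delta(\tau,x^{(k+1)})\le\frac p{p-d}\,G(\rho)+\kappa+dB_k+L_k.$$
Substituting in Lemma 6.2,
$$L(x^{(k+1)})\le\frac{1-a}q\,(dB_k+L_k)-\Big(\frac{p-d}p-\frac{1-a}q\Big)\Big(\frac p{p-d}\,G(\rho)+\kappa\Big).$$
The last product is non-negative by hypothesis. Hence
$$qL_{k+1}\le(1-a)(dB_k+L_k).\tag{6.6}$$

The positive matrix $\begin{pmatrix}d-1&1\\(1-a)d&1-a\end{pmatrix}$ has spectral radius $\theta$. So (6.5) and (6.6) imply $B_k=O((\theta/q)^k)$.

By (6.1) and (6.2), $-\log P(x^{(k)})\le d\,B_k$, which is the announced estimate. The iterates converge because the maximizer is unique and $\mathcal K_p$ is compact. □

## 7. Local monotonicity and cycling

It is asked in [2, §7] whether the values always increase along the orbits that start near the maximum. We first show that they do when $p>\max(2,\deg P)$, whatever the exponents. The failures exhibited afterwards are thus invisible near the maximum.

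**Proposition 7.1.** *Let $P$ be any generalized polynomial of degree at most $d$, let $p>d$, and let $P^*=P(x^*)$ be its maximum. As $x\to x^*$ in $\mathcal K_p$,*
$$P^*-P(Tx)\le\Big[\Big(\frac{d-1}{p-1}\Big)^2+o(1)\Big]\big(P^*-P(x)\big).$$

**Proof.** At $x^*$ we have $A=\sum c_\alpha(x^*)^\alpha\alpha\alpha^T$, so $0\preceq A\preceq dN$ by the Cauchy–Schwarz inequality. Use the coordinates $v=\log(x/x^*)$ and the scalar product defined by $N$. The tangent space to $\mathcal K_p$ is the orthogonal complement of the blockwise constant vectors. Let $S$ be the compression of $N^{-1}A$ to this space. It is self-adjoint, with spectrum in $[0,d]$.

Differentiating $\lambda_{J(i)}z_i^qx_i=\nu_i(x)$ shows that the derivative of $T$ is $(S-I)/q$. Its norm is at most $(d-1)/q$, since $d\ge2$.

The constraints give $\sum\nu_iv_i=-\frac p2\|v\|^2+o(\|v\|^2)$. Up to higher order terms, therefore,
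$$P^*-P(x)=\tfrac12\langle v,(pI-S)v\rangle.$$
The operator $pI-S$ is positive definite and commutes with the derivative of $T$. The result follows. □

**Example 7.2.** Let $P=(x_1x_2)^b$ on one sphere, with $b>0$. Then $T$ multiplies $\log(x_1/x_2)$ by $-1/q$. For $p\le2$, no orbit other than the fixed point converges. For $p<2$ the values strictly decrease along these orbits, even when $2b<p$. The restriction $p>2$ is thus necessary in Corollary 5.2 and Proposition 7.1.

**Theorem 7.3.** *Let $0<a\le1$ and $2<p<d+1-a$. For $n$ large enough, the irreducible form*
$$P(x)=\sum_{j\in\mathbb Z/n}x_j^{\,d-a}x_{j+1}^{\,a}$$
*on a single sphere has a non-empty open set of positive starts from which $x^{(k)}$ does not converge and $P(x^{(k)})\to0$.*

**Proof.** Put $s=d-a$, so that $s>q>1$. Let $u=\log x$, and let $m_j=su_j+au_{j+1}$ be the logarithm of the $j$-th monomial. Primes denote values after one step. Since $\nu_i=se^{m_i}+ae^{m_{i-1}}$,
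$$qm_j'=s\max(m_j,m_{j-1})+a\max(m_{j+1},m_j)-m_j+\gamma+O(1),\tag{7.1}$$
where $\gamma$ does not depend on $j$, and the error is bounded in terms of $a$ and $d$.

Say that $x$ has a *front at $j$* if $m_{j+1}\le m_{j+2}\le\dots\le m_{j+n}=m_j$. Its increments are $\delta_l=m_{j-l+1}-m_{j-l}\ge0$, for $1\le l\le n-1$. Define $\delta'$ in the same way from $m'$ and $j+1$. Resolving the maxima in (7.1) gives $q\delta'=Q\delta+O(1)$, where
$$\begin{aligned}(Q\delta)_1&=(1-a)\textstyle\sum_l\delta_l+a\delta_{n-1},\\ (Q\delta)_2&=(s-1)\delta_1,\\ (Q\delta)_{l+1}&=(s-1)\delta_l+a\delta_{l-1}\qquad(2\le l\le n-2).\end{aligned}$$
The matrix $Q$ is non-negative and irreducible.

We claim that its spectral radius $\theta_n$ exceeds $q$ for large $n$. The columns of $Q/s$ are the transition probabilities of a Markov chain on $\{1,\dots,n-1\}$, which can be killed only at $n-2$ and $n-1$. At each step the chain returns to 1 or advances by at most 2. Started at 1, it is therefore alive at time $n'=\lfloor(n-3)/2\rfloor$.

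From any state, the chain visits 1 within $n$ steps with probability at least $(s-1)/s^2$. Indeed, it either returns to 1 or reaches one of the last two states, and from there the path through $n-1$ to 1 has at least this probability. Consequently, for some $k\in[n',n'+n]$,
$$(\theta_n/s)^k\ge\big((Q/s)^k\big)_{11}\ge\frac{s-1}{s^2(n+1)} .$$
Hence $\liminf\theta_n\ge s>q$, as claimed.

Fix such an $n\ge3$ and a Perron vector $w\ge\mathbf 1$ of $Q$. There is a constant $C>0$ such that $\delta\ge Rw$, with $R\ge0$, implies $\delta'\ge q^{-1}(R\theta_n-C)w$. Thus, if initially $\delta>Rw$ with $R>C/(\theta_n-q)$, the front advances by one index at every step and all the increments tend to infinity. These starting points form a non-empty open set, because $u\mapsto m$ is invertible ($s>a$) and $\delta$ is unchanged by rescaling $x$.

Suppose that such an orbit converges, and choose $i$ with $\lim x_i^{(k)}>0$. By (3.1), $\nu_i/\max_l\nu_l$ stays bounded away from 0. But this ratio is $O(e^{-\delta_1})$ whenever the front is neither at $i$ nor at $i-1$, which happens infinitely often. So the orbit does not converge.

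Finally, suppose that $P$ stays bounded away from 0 along a subsequence. Then $m_j$ is bounded below, where $j$ is the front. As $u\le0$, so is $u_{j+1}$. The inequality $m_{j+2}\ge m_{j+1}$ gives $(s-a)u_{j+2}\ge su_{j+1}$, so $u_{j+2}$ is bounded below too. Then $m_j-m_{j+1}=\sum_l\delta_l$ is bounded, a contradiction. □

**Example 7.4 (three variables).** For $n=3$, $d=2$ and $a=1/10$, we find $Q=\begin{pmatrix}0.9&1\\0.9&0\end{pmatrix}$, whose spectral radius is $3/2$. The conclusion of Theorem 7.3 therefore holds for
$$x^{1.9}y^{0.1}+y^{1.9}z^{0.1}+z^{1.9}x^{0.1},\qquad 2<p<5/2.$$
Yet the problem is concave, and its unique maximizer is locally attracting.

**Example 7.5 (a random field).** Let $d\ge3$ be an integer. Consider a single clique of $d$ sites with $n$ labels, and
$$f=\sum_{j\in\mathbb Z/n}\ \sum_{l=1}^d\ x_{l,j+1}\prod_{l'\ne l}x_{l',j}.$$
When all the sites carry the same vector, each partial gradient of $f$ is the gradient of the form in Theorem 7.3 with $a=1$. For every $p\in(2,d)$ and $n$ large, the inner iteration of Deterministic Pseudo-Annealing thus has non-convergent orbits.

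To summarize, let $p_c(d,a)$ be the infimum of the numbers $p_0$ with the following property. For every $p>p_0$, the iteration converges from every positive start, for all partitions and all generalized polynomials of degree at most $d$ whose non-zero exponents are at least $a$. Corollary 5.2, Theorem 6.3, Example 7.2 and Theorem 7.3 give, for every $d\ge2$,
$$p_c(d,1)=d,$$
and, for $0\le a<1$,
$$d+1-a\ \le\ p_c(d,a)\ \le\ 1+\theta(d,a)\ <\ d+1-a+\frac1d .$$
The lower bound for $a=0$ is obtained by letting the exponent in Theorem 7.3 tend to 0.

## 8. Conclusion

For ordinary polynomials of degree $d\ge2$, the threshold for global convergence of the power iteration coincides with the threshold for concavity found in [2]. This justifies the first stage of Deterministic Pseudo-Annealing, with bounds that do not depend on the size of the image. Below the degree, even a single clique can produce cycling. Non-convergence of power methods was already known for tensors with entries of both signs [11]. Example 7.4 shows that fractional exponents produce it with positive coefficients, inside the concave range.

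Three points are not settled here. We have not determined $p_c(d,a)$ exactly for $a<1$. We do not know whether the convexity of $f(e^u)$ can be dropped from Theorem 5.1 when $d>2$. Finally, when $p=d$ and there is no positive maximizer, we have proved only the bound on the values in Theorem 5.1(b), and not the convergence of the iterates.
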